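# Optimal Padding of the Scale Channel in Scaling-Translation-Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A scaling-translation-equivariant ($\mathcal{ST}$-equivariant) CNN stores its features on a finite interval $[-T,T]$ of log-scales, and joint convolutions require padding beyond it. Zhu, Qiu, Calderbank, Sapiro, and Cheng bounded the error of replicate padding by $O(2^{-T})$ at fixed depth. We determine how far this bound can be improved, jointly in $T$ and the depth $L$, in the continuous model with $L^1$-normalized filters and no spatial pooling. For filters that read finer scales and inputs in $H^1$, we find three sharp worst-case orders for the truncation error:

- $\min(1,L2^{-T})$ for replicate padding;
- $\min(1,\sqrt L\,2^{-T})$ for the best non-expansive, translation-equivariant padding;
- $2^{-T}$ for the best padding computed in any way from the stored features.

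The last two are attained by a spatially shifted replicate padding and by one extra channel of $1\times1$ convolutions. For ReLU networks, the order $2^{-T}$ cannot be improved even on smooth two-channel images. For filters that read both finer and coarser scales, we construct networks on which every non-expansive, translation-equivariant padding has an error that grows exponentially with depth until it is of order one.

## 1 Introduction

Convolutional neural networks (CNNs) can be made equivariant to rescaling by giving their features a scale index and convolving jointly in space and scale [1, 2, 3]. Only a bounded range of scales can be stored, so filters near its ends read values that were never computed. The resulting boundary leakage has shaped the design of these models. Worrall and Welling [2] single out its mitigation as a problem for future work, and the models in [3, 4] restrict or remove interscale convolution because of it.

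Zhu et al. [1, Theorem 3] gave a quantitative remedy for their architecture, ScDCFNet. Replicating the finest stored scale reduces the leakage on $H^1$ inputs from $O(1)$ to $O(2^{-T})$. Their bound does not track the depth, although their experiments show the error growing with it. This leaves two questions. Can another padding decay faster in $T$? Must the error grow with depth?

We answer both. The first three results concern filters that read finer scales.

1. We construct a ReLU network and two smooth images whose stored first-layer features coincide, while their exact outputs differ by $c2^{-T}$. No padding can therefore improve the rate in $T$. On smooth images with $C^{k-1,1}$ activations, the optimal worst-case rate at fixed depth is $2^{-kT}$ (Theorem 1).
2. We show that every non-expansive, translation-equivariant padding blurs the output over a distance of order $\sqrt{L/K}\,2^{-T}$, where $K$ is the number of spatial basis functions (Theorem 2). The padding may be nonlinear, nonlocal, and tailored to the weights. A shifted replicate padding matches the resulting $\sqrt L$ lower bound, whereas the worst-case error of replicate padding grows like $L$ (Theorem 3).
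3. We remove the dependence on depth by carrying one extra scale channel, with no new trainable parameters. This is optimal up to a constant at every depth $L\ge2$ (Theorem 3).
4. For two-sided filters, we show that non-expansive, translation-equivariant paddings need a scale interval whose length is linear in the depth, in the worst case (Theorem 4).

All results are for the continuous, normalized model of Section 3.

## 2 Related Work

**Scale truncation.** Boundary effects of interscale convolutions are measured in [2, 3, 4]. Extra channels at the ends of the scale interval are used for scale-channel networks in [5], and [6] obtains equivariance to ideal downsampling with a different, Fourier-based architecture. The closest result to ours is [1, Theorem 3], which compares replicate padding with zero-padding. We know of no earlier lower bound over a class of paddings. Our extra channel builds on the observation in [1] that the first layer has a pointwise limit at fine scales.

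**Stability and smoothing in CNNs.** Our filter normalization and Lemma 1 follow [1, 7]. Translation insensitivity of deep features is derived from pooling in [8], and stacks of averaging filters are analyzed in [9]. Theorem 2 must also allow arbitrary non-expansive exchanges between scales. Its proof adapts the idea of Nash's heat kernel estimate [10].

**Numerical boundary conditions.** If depth is viewed as time, padding is a numerical boundary condition, and the finest scale is an inflow boundary. For linear transport equations, extrapolation at outflow boundaries and prescribed data at inflow boundaries are studied in [11, 12]. Our extra channel plays the role of the inflow data. We also use Richardson extrapolation and the two-point argument of optimal recovery [13].

## 3 $\mathcal{ST}$-Equivariant CNNs And Scale Channel Padding

### 3.1 The Network

Let $D=[-1,1]^2$, and let $I_\alpha$ be $[-1,0]$ or $[-1,1]$. For an input $x(u,\lambda)$ with $u\in\mathbb R^2$ and $\lambda\in[M_0]$, the network of [1], without spatial pooling, is

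$$x^{(1)}(u,\alpha,\lambda)=\sigma\Big(\sum_{\lambda'}\int_D W^{(1)}_{\lambda',\lambda}(u')\,x(u+2^\alpha u',\lambda')\,du'+b^{(1)}(\lambda)\Big),\tag{1}$$

$$x^{(l)}(u,\alpha,\lambda)=\sigma\Big(\sum_{\lambda'}\int_{I_\alpha}\!\int_D W^{(l)}_{\lambda',\lambda}(u',\alpha')\,x^{(l-1)}(u+2^\alpha u',\alpha+\alpha',\lambda')\,du'd\alpha'+b^{(l)}(\lambda)\Big),\tag{2}$$

with $\lambda\in[M_l]$. It satisfies $x^{(l)}[D_\beta x]=T_\beta x^{(l)}[x]$, where $D_\beta x(u)=x(2^{-\beta}u)$ and $T_\beta y(u,\alpha)=y(2^{-\beta}u,\alpha-\beta)$.

The network has *$K$ spatial modes* if its filters, as functions of $u'$, lie in the real span of the first $K$ Dirichlet eigenfunctions of $D$. It has *$K_\alpha$ scale modes* if the same holds in $\alpha'$ on $I_\alpha$.

We write $y(\alpha)$ for the slice of a feature map at scale $\alpha$. For a slice or an input with $M$ channels, put

$$\|y\|^2=\frac1M\sum_\lambda\int|y(u,\lambda)|^2du,\qquad \|y\|_{H^1}^2=\|y\|^2+\|\nabla y\|^2,\qquad \delta_vy=y(\cdot+v)-y.$$

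We make two assumptions throughout.

**(B1)** The activation $\sigma$ is non-expansive.

**(B2)** Let $B^{(l)}_{\lambda',\lambda}(\alpha')=\int_D|W^{(l)}_{\lambda',\lambda}(u',\alpha')|\,du'$. There are functions $w_l\ge0$ with $\int w_l\le1$ such that

$$\sup_\lambda\sum_{\lambda'}\int B^{(l)}_{\lambda',\lambda}(\alpha')\,d\alpha'\le1,\qquad \sup_{\lambda'}\frac{M_{l-1}}{M_l}\sum_\lambda B^{(l)}_{\lambda',\lambda}(\alpha')\le w_l(\alpha').$$

For $l=1$, the variable $\alpha'$ is dropped and $w_1=1$.

The padding in [1] extends features only below $-T$, which suffices when filters read finer scales. This is our main case.

**(B3)** $I_\alpha=[-1,0]$, and $\int4^{\alpha'}w_l(\alpha')\,d\alpha'\le\theta^2$ for all $l>1$ and some $\theta\in(0,1)$.

We write $C_\theta=\sqrt2/(1-\theta)$. With $K_\alpha$ scale modes on $[-1,0]$, such a $\theta$ always exists. Indeed, $B(\alpha')\le2K_\alpha\int B$, so we may take $w_l\le2K_\alpha$ and then $\theta^2=(1+4^{-1/(4K_\alpha)})/2$.

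**Remark 1.** The coefficient bound (A2) of [1] implies (B2) with room to spare. For orthonormal bases, Cauchy–Schwarz and the first eigenvalue $\mu_1=\pi^2/2$ give (B2) with $4/\pi^2$ in place of $1$. Under (A2), the signal itself therefore decays geometrically with depth, so we study depth at unit gain. Our ReLU examples can be rescaled to satisfy (A2), which multiplies signal and error by the same factor.

### 3.2 Padding Rules

Fix $T\ge1$ and put $h=2^{-T}$. The truncated network $\tilde x^{(l)}$ evaluates (1) and (2) on the *stored* scales $[-T,T]$.

A *padding* supplies the values needed at the other scales. It may be any function of the network parameters and of all features stored so far. It does not read the input again.

A padding is *stable* if, at each layer, it is a map $P_l$ from that layer's stored features to their extension that commutes with spatial translations and satisfies

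$$\sup_\alpha\|P_ly(\alpha)-P_ly'(\alpha)\|\le\sup_{|\alpha|\le T}\|y(\alpha)-y'(\alpha)\|.\tag{3}$$

This is non-expansiveness in the feature norm of [1]. Zero, replicate, reflection, and periodic padding are all stable. A stable padding may depend on the weights.

The *truncation error* is $\mathcal E=\sup_{|\alpha|\le T}\mathcal E(\alpha)$, where

$$\mathcal E(\alpha)=\sup_{x\ne0}\frac{\|\tilde x^{(L)}[x](\alpha)-x^{(L)}[x](\alpha)\|}{\|x\|_{H^1}}.$$

The *equivariance error* is

$$\mathcal Q=\sup\frac{2^{-\beta}\big\|\tilde x^{(L)}[D_\beta x](\alpha)-(T_\beta\tilde x^{(L)}[x])(\alpha)\big\|}{\|x\|_{H^1}},$$

where the supremum is over $x\neq0$, $\beta\ge0$, and $\alpha,\alpha-\beta\in[-T,T]$. The factor $2^{-\beta}$ cancels the growth of the $L^2$ norm under dilation. We have

$$\mathcal Q\le2\mathcal E,\qquad\text{and}\qquad\mathcal Q\ge\mathcal E(-T)\quad\text{if } I_\alpha=[-1,0]\text{ and }L\le2T+1.\tag{4}$$

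The first bound follows from the triangle inequality and $2^{-\beta}\|D_\beta x\|_{H^1}\le\|x\|_{H^1}$. For the second, take $\beta=L-1$ and $\alpha=\beta-T$. Then $\tilde x^{(L)}[D_\beta x](\alpha)$ reads no padded value and is exact.

### 3.3 Two New Paddings

Assume (B3), and let $Y_l=\tilde x^{(l)}(-T)$. Replicate padding sets $\tilde x^{(l)}(\alpha)=Y_l$ for $\alpha<-T$.

**Shifted replicate padding.** Let $d_l(\lambda')\in D$ be the barycenter of the measure

$$\nu_{l,\lambda'}(du')=\frac{M_l}{M_{l+1}}\sum_\lambda\Big(\int|W^{(l+1)}_{\lambda',\lambda}(u',\alpha')|\,d\alpha'\Big)du',$$

with $d_l(\lambda')=0$ if the measure vanishes. For $\alpha<-T$, set

$$\tilde x^{(l)}(u,\alpha,\lambda')=Y_l\big(u-h\,d_l(\lambda'),\lambda'\big).\tag{5}$$

This padding is stable, since it only translates each channel.

**Limit-channel padding.** Let $A^{(l)}_{\lambda',\lambda}$ be the integral of $W^{(l)}_{\lambda',\lambda}$ over all its variables. Define the $1\times1$ layer

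$$\Phi_l(z)_\lambda=\sigma\Big(\sum_{\lambda'}A^{(l)}_{\lambda',\lambda}z_{\lambda'}+b^{(l)}(\lambda)\Big).$$

Carry one extra slice $G_l$ and pad with it:

$$G_1=Y_1,\qquad G_l(u)=\Phi_l(G_{l-1}(u)),\qquad\tilde x^{(l)}(\alpha)=G_l\quad\text{for }\alpha<-T.\tag{6}$$

The network remains non-expansive. However, $G_l$ is not computed from the stored features of layer $l$, so (6) lies outside the class of stable paddings.

## 4 Optimal Error of Scale Channel Truncation

We begin with the upper bounds. All proofs are in the appendix.

**Proposition 1.** *Under (B1)–(B3), for every stored $\alpha$,*

$$\|\tilde x^{(L)}(\alpha)-x^{(L)}(\alpha)\|\le(c_L+C_\theta)\,2^{-T}\|\nabla x\|,$$

*where $c_L=\sqrt2L$ for replicate padding, $c_L=\sqrt{2L}+\sqrt2$ for (5), and $c_L=\sqrt2$ for (6).*

### 4.1 The Rate in $T$

One might expect higher-order extrapolation to improve the rate on smooth images. Whether it can depends on the activation.

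**Theorem 1.**

*(a) Let $\sigma$ be non-expansive and nondecreasing, zero on $(-\infty,0]$, and of slope one on $[1,\infty)$. For each $L\ge2$ there is a network satisfying (B1)–(B3), with $\theta=4/5$, $M_0=2$, $K=3$, and $K_\alpha=1$, that has the following property. For every $T\ge1$ there are inputs $x_0,x_1$ such that every padding satisfies*

$$\max_{i=0,1}\big\|\tilde x^{(L)}[x_i](-T)-x^{(L)}[x_i](-T)\big\|\ge\frac{\sigma(2^{-T}/32)}{144}.$$

*The inputs are supported in $[-14,14]^2$, and each of their $C^k$ norms is bounded independently of $T$ and $L$.*

*(b) Assume (B1)–(B3) and $1\le k\le2T+1$. Suppose that $\sigma',\dots,\sigma^{(k-1)}$ are bounded and $\sigma^{(k-1)}$ is Lipschitz. Pad by polynomial extrapolation in $t=2^\alpha$ from the nodes $h,2h,\dots,2^{k-1}h$. Then, for inputs supported in a fixed square and bounded in $C^k$, the error on the stored scales is at most $C2^{-kT}$. The constant may depend on $L$ but not on $T$.*

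For ReLU, part (a) shows that the rate of [1] is optimal, however smooth the images are. Taking $\sigma(z)=\max(z,0)^k/k$ near zero, continued smoothly to slope one, shows that the exponent in (b) is optimal for each $k$.

### 4.2 The Dependence on Depth

In the exact network, successive layers read finer and finer scales, so their total spatial blur stays bounded. In the truncated network, every layer convolves at a spatial scale of at least $h$. The next theorem shows that no stable padding can undo this blur.

Let $F_l(u)=\Phi_l\circ\dots\circ\Phi_1(x(u))$ be the output of the pointwise network.

**Theorem 2.** *Consider any network satisfying (B1) and (B2) with $K$ spatial modes, and any stable padding. Put $R=2^{-T}\sqrt{L/K}/60$.*

*(a) For all $x\in L^2$, all stored $\alpha$, and all $|v|\ge2h$,*

$$\|\delta_v\tilde x^{(L)}(\alpha)\|\le\frac{|v|}{R}\|x\|.$$

*(b) Assume also (B3). Let $\|x\|_{H^1}\le1$, let $e$ be a unit vector, and put $\kappa=\|\delta_eF_L\|$. Then, for every stored $\alpha$,*

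$$\mathcal E(\alpha)\ge\frac\kappa4\min\Big(1,\frac{\kappa R}2\Big)-C_\theta2^\alpha.$$

*(c) Let $\|x\|_{H^1}\le1$, let $e$ be a unit vector, and put $\tilde\kappa=\|\delta_e\tilde x^{(L)}[x](0)\|$. Then*

$$\mathcal Q\ge\frac{\tilde\kappa^2R}{8}-2^{-T}.$$

The numbers $\kappa$ and $\tilde\kappa$ measure how much contrast the network retains on a single image. Thus the $\sqrt L$ growth is forced on every family of networks with fixed $K$ whose contrast stays bounded below. Some condition of this kind is needed, since a network with constant output is exactly equivariant.

We can now state the optimal rates.

**Theorem 3.** *Fix $\theta\in[4/5,1)$, and let $\mathcal N$ range over the depth-$L$ networks satisfying (B1)–(B3). For all $L\ge2$ and $T\ge1$,*

$$\sup_{\mathcal N}\ \mathcal E_{\rm replicate}\asymp\min(1,L\,2^{-T}),\tag{7}$$

$$\sup_{\mathcal N}\ \inf_{\text{stable paddings}}\mathcal E\asymp\min(1,\sqrt L\,2^{-T}),\tag{8}$$

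$$\sup_{\mathcal N}\ \inf_{\text{all paddings}}\mathcal E\asymp2^{-T},\tag{9}$$

*with constants depending only on $\theta$. The paddings (5) and (6) attain (8) and (9), respectively. The lower bounds hold already for ReLU networks with $K=3$ and $K_\alpha=1$. If $L\le2T+1$, the same three estimates hold for $\mathcal Q$.*

### 4.3 Two-Sided Filters

When $I_\alpha=[-1,1]$, information can pass below the stored interval and return in later layers. The cost of truncation can then be exponential in depth.

**Theorem 4.** *Let $I_\alpha=[-1,1]$.*

*(a) Under (B1) and (B2), replicate padding at both ends satisfies $\mathcal E(-T)\le2^{L+2-T}$.*

*(b) There are absolute constants $c,N_0>0$ and numbers $\gamma=\gamma(K_\alpha)\in(0.19,1)$, with $\gamma\to1$ as $K_\alpha\to\infty$, for which the following holds. For all $K_\alpha\ge2$ and $L,T\ge N_0$, some single-channel ReLU network satisfying (B2), with one spatial mode and $K_\alpha$ scale modes, has*

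$$\mathcal E(-T)\ge c\min\big(1,2^{\gamma^2L-T}\big)$$

*under every stable padding.*

The growth factor $2$ per layer in (a) is therefore asymptotically optimal among stable paddings as $K_\alpha\to\infty$.

## 5 Implementation

Neither new padding adds trainable parameters. Padding (5) needs one translation per channel. Padding (6) stores one slice in addition to the $N_s$ sampled scales.

On an $H\times W$ grid, updating this slice takes about $2HWM_{l-1}M_l$ operations. This is a fraction $1/(N_sKK_\alpha)$ of the leading cost of an ScDCFNet layer, as counted in the proof of [1, Proposition 1].

We report no experiments. Our bounds do not include the effects of discretization or batch-normalization, and the constants are not optimized.

## 6 Conclusion

For normalized filters that read finer scales, replicate padding has the best possible rate in $T$ for ReLU networks, but not the best dependence on depth. A spatial shift reduces the worst-case growth from $L$ to $\sqrt L$, and no stable padding does better. One extra pointwise channel removes the growth entirely.

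Two questions remain open. The first is whether a padding with a bounded Lipschitz constant larger than one can achieve a depth-independent error without extra storage. The second is how many extra channels are needed to avoid the exponential growth in Theorem 4.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

We need three lemmas. We repeatedly use $|u'|\le\sqrt2$ on $D$ and $\|\delta_vf\|_2\le|v|\|\nabla f\|_2$.

**Lemma 1.** *Under (B2), the function $Z(u,\lambda)=\sum_{\lambda'}\iint W^{(l)}_{\lambda',\lambda}(u',\alpha')\,y_{u',\alpha'}(u,\lambda')\,du'd\alpha'$ satisfies*

$$\|Z\|^2\le\int w_l(\alpha')\,\frac1{M_{l-1}}\sum_{\lambda'}\sup_{u'}\|y_{u',\alpha'}(\cdot,\lambda')\|_2^2\,d\alpha'.$$

*Proof.* Cauchy–Schwarz and the first bound in (B2) give $|Z|^2\le\sum_{\lambda'}\iint|W||y|^2$. Integrate in $u$, average over $\lambda$, and apply the second bound. ∎

In particular, each layer is non-expansive in $\sup_\alpha\|\cdot\|$, and each $\Phi_l$ is non-expansive on slices. Hence $\|\delta_vF_l\|\le\|\delta_vx\|$. Taking difference quotients gives $\|\nabla F_l\|\le\|\nabla x\|$.

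**Lemma 2.** *Under (B1)–(B3), $\|x^{(l)}(\alpha)-F_l\|\le C_\theta2^\alpha\|\nabla x\|$ for all $l$ and $\alpha$. For $l=1$, the constant may be taken to be $\sqrt2$.*

*Proof.* For $l=1$, apply Lemma 1 to $\delta_{2^\alpha u'}x$. Suppose the bound holds at layer $l-1$. The difference between the two pre-activations at layer $l$ is the filter applied to

$$\big(x^{(l-1)}(\alpha+\alpha')-F_{l-1}\big)(\cdot+2^\alpha u')+\delta_{2^\alpha u'}F_{l-1}.\tag{10}$$

By Lemma 1 and (B3), the two terms contribute at most $\theta C_\theta2^\alpha\|\nabla x\|$ and $\sqrt2\,2^\alpha\|\nabla x\|$. Finally, $\theta C_\theta+\sqrt2=C_\theta$. ∎

**Lemma 3.** *Assume (B1)–(B3). If every padded slice in every layer $l<L$ is within $c_Lh\|\nabla x\|$ of $F_l$, then the bound in Proposition 1 holds.*

*Proof.* By Lemma 2, each padded slice is within $(c_L+C_\theta)h\|\nabla x\|$ of the exact slice. The stored first layer is exact. Non-expansiveness propagates the bound through the layers. ∎

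*Proof of Proposition 1.* We verify the hypothesis of Lemma 3 for each padding.

For (6), we have $\|G_l-F_l\|\le\|G_1-F_1\|\le\sqrt2h\|\nabla x\|$.

For the other two, note that $Y_{l+1}$ reads only padded values, because $\alpha'<0$ almost everywhere. With replicate padding, the splitting (10) gives

$$\|Y_{l+1}-F_{l+1}\|\le\|Y_l-F_l\|+\sqrt2h\|\nabla x\|.$$

Thus $\|Y_l-F_l\|\le\sqrt2\,lh\|\nabla x\|$.

For (5), define

$$Q_1(v,\lambda)=\sum_{\lambda'}\|\nabla x(\cdot,\lambda')\|_2^2\int|W^{(1)}_{\lambda',\lambda}(u')|\,|v+hu'|^2\,du',$$

$$Q_{l+1}(v,\lambda)=\sum_{\lambda'}\iint|W^{(l+1)}_{\lambda',\lambda}(u',\alpha')|\,Q_l\big(v+h(u'-d_l(\lambda')),\lambda'\big)\,du'd\alpha'.$$

Induction, using (B1) and the Cauchy–Schwarz step of Lemma 1, gives

$$\|Y_l(\cdot+v,\lambda)-F_l(\cdot,\lambda)\|_2^2\le Q_l(v,\lambda)\qquad\text{for all }v.$$

Each $Q_l(\cdot,\lambda)$ is nonnegative and equals $a_l(\lambda)|v|^2$ plus an affine function of $v$, with $a_l(\lambda)\ge0$. Let a bar denote the average over channels. By (B2), $\bar a_l\le\|\nabla x\|^2$ and $\bar Q_1(0)\le2h^2\|\nabla x\|^2$. Moreover,

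$$\bar Q_{l+1}(0)=\frac1{M_l}\sum_{\lambda'}\int Q_l\big(h(u'-d_l(\lambda')),\lambda'\big)\,\nu_{l,\lambda'}(du').$$

The linear part of $Q_l$ integrates to zero by the choice of $d_l$. Each $\nu_{l,\lambda'}$ has mass at most $1$ and centered second moment at most $2$. Therefore

$$\bar Q_{l+1}(0)\le\bar Q_l(0)+2h^2\bar a_l,$$

and so $\|Y_l-F_l\|\le\sqrt{2l}\,h\|\nabla x\|$. The translation in (5) adds at most $\sqrt2h\|\nabla x\|$. ∎

### A.2 Proof of Theorem 1

Our examples use the functions

$$p(u)=\frac{\pi^2}{16}\cos\frac{\pi u_1}2\cos\frac{\pi u_2}2,\qquad q(u)=p(u)\sin\frac{\pi u_1}2,\qquad\varphi(\alpha')=\frac\pi2\sin(\pi|\alpha'|),$$

with $p,q$ on $D$ and $\varphi$ on $[-1,0]$, all extended by zero. The functions $p$ and $\varphi$ are probability densities proportional to the first eigenfunctions. The function $q$ is proportional to the $(2,1)$ eigenfunction, and

$$|q|\le p,\qquad\int q=0,\qquad\int u\,q(u)\,du=(1/4,0).$$

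The density $\varphi$ is symmetric about $-1/2$. Bounding the exponentials by their chords gives $\int2^{\alpha'}\varphi\le3/4$ and $\int4^{\alpha'}\varphi\le5/8<(4/5)^2$.

*Proof of (a).* Take $M_0=2$ and $M_l=1$ for $l\ge1$. The first layer has filters $q/2$ and $p/2$ and bias $0$. Every later layer has filter $p(u')\varphi(\alpha')$ and bias $1$. Then (B2) and (B3) hold.

Let $S=[-13,13]^2$, and fix smooth functions $f,g,\chi$ as follows:

- $f$ is supported in $S$, satisfies $|f|\le13$, and equals $-u_1$ on $[-12,12]^2$.
- $g\ge0$ is supported in $[-14,14]^2$, vanishes for $|u_1|\le1$, and equals $1$ on $S\cap\{|u_1|\ge2\}$.
- $\chi$ takes values in $[0,1]$, is supported in $[-2,2]^2$, and equals $1$ on $D$.

The inputs are $x_i=(f,\ -125g+ih\chi/4)$ for $i=0,1$. Write $z_i(u,t)$ for their first-layer pre-activations at $t=2^\alpha$. Then $z_0\le z_1$ everywhere.

**Step 1: the stored features agree.** Let $t\ge h$. If the box $u+tD$ misses $[-2,2]^2$, then $z_0=z_1$. Otherwise we show that $z_1\le0$, so that both features vanish.

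If $t\le5$, the box lies in $[-12,12]^2$, and $2z_1\le-t/4+h/4\le0$.

If $t>5$, we use

$$2z_1\le\int p(u')\,H(u+tu')\,du',\qquad H=|f|+\chi-125g.$$

Outside $S$ we have $H\le0$. On a horizontal line through $S$, with coordinate $s$, we have $H\le14$ for $|s|\le2$ and $H\le-112$ for $2\le|s|\le13$. The weight along this line is a nonnegative multiple of

$$\omega(s)=\cos\Big(\frac{\pi(s-u_1)}{2t}\Big)\mathbf 1_{|s-u_1|\le t}.$$

Suppose $u_1\ge0$; the other case is symmetric. We claim that

$$\max_{[-2,2]}\omega\le2\min_{[2,3]}\omega.$$

If $u_1\ge3$, this holds because $\omega$ is nondecreasing on $(-\infty,3]$. If $u_1<3$, it holds because $\omega\ge\cos(3\pi/10)>1/2$ on $[2,3]$. Hence

$$\int\omega H\,ds\le56\max_{[-2,2]}\omega-112\min_{[2,3]}\omega\le0.$$

Integrating over the lines gives $z_1\le0$.

The stored first layers thus coincide. By induction on the layer, every padding produces the same output for $x_0$ and $x_1$.

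**Step 2: the exact outputs differ.** Put $\Delta_l=x^{(l)}[x_1]-x^{(l)}[x_0]$, so that $\Delta_1\ge0$. For $u\in\frac12D$ and $t\le h$, we have $z_0=-t/8$ and $z_1=(h-t)/8$. Consequently,

$$\Delta_1(u,\alpha)\ge\sigma(h/32)\qquad\text{for }u\in\tfrac12D,\ \alpha\le-T-\tfrac12.$$

All later pre-activations are at least $1$, where $\sigma$ has slope one. Let $\xi_j\sim\varphi$ and $U_j\sim p$ be independent, and put $S_j=\xi_1+\dots+\xi_j$ with $S_0=0$. Then

$$\Delta_L(u,-T)=\mathbb E\,\Delta_1(u+V,\,-T+S_{L-1}),\qquad V=h\sum_{j=0}^{L-2}2^{S_j}U_j.$$

Since $\mathbb E|V|_\infty\le4h\le2$, Markov's inequality gives $\mathbb P(|V|_\infty>8)\le1/4$. Also $\mathbb P(S_{L-1}\le-1/2)\ge1/2$. Thus, with probability at least $1/4$, both $|V|_\infty\le8$ and $S_{L-1}\le-1/2$ hold. It follows that

$$\int_{[-9,9]^2}\Delta_L(u,-T)\,du\ge\frac{\sigma(h/32)}4.$$

By Cauchy–Schwarz, $\|\Delta_L(-T)\|\ge\sigma(h/32)/72$. The common truncated output is at least half this distance from one of the two exact outputs. ∎

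*Proof of (b).* Regard $x^{(l)}$ as a function of $(u,t)$ with $t=2^\alpha>0$. A layer composes its input with the uniformly bounded linear maps $(u,t)\mapsto(u+tu',2^{\alpha'}t)$, integrates against a finite measure, adds a bias, and applies $\sigma$. By the chain rule and induction, the derivatives of $x^{(l)}$ through order $k-1$ are bounded and Lipschitz, with constants independent of $T$.

For $t\le2^k$, the function $x^{(l)}$ equals a constant when $u$ lies outside a fixed bounded set. The Lagrange remainder formula therefore shows that extrapolating the exact features to $t\in[h/2,h]$ has $L^2$ error at most $Ch^k$.

The absolute values of the extrapolation weights sum to at most some $\Lambda_k\ge1$ independent of $h$. So the largest stored error $e_l$ at layer $l$ satisfies $e_1=0$ and $e_{l+1}\le\Lambda_ke_l+Ch^k$. The claim follows. ∎

### A.3 Proof of Theorem 2

We first show that every filter with finitely many spatial modes damps nonzero frequencies, whatever its signs. For filters we use $\hat f(\eta)=\int f(u)e^{-i\eta\cdot u}du$.

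**Lemma 4.** *If $f$ is a real combination of the first $K$ Dirichlet eigenfunctions of $D$, then*

$$|\hat f(\eta)|^2\le\Big(1-\frac{\min(1,|\eta|^2)}{3600K}\Big)\|f\|_1^2.$$

*Proof.* Suppose the mode $(k_1,k_2)$ is among the first $K$. All modes with both indices at most $k_1/\sqrt2$ have smaller eigenvalue, so $\lfloor k_1/\sqrt2\rfloor^2<K$. Hence $k_1\le n:=3\sqrt K$, and likewise $k_2\le n$.

The restriction $g$ of $f$ to an axis-parallel line is thus a combination of at most $n$ orthonormal sines, each bounded by $1$. This gives $\|g\|_\infty\le n\|g\|_1$.

We may assume $\eta\ne0$ and $|\eta_1|\ge|\eta|/\sqrt2$. For a suitable phase $\phi$, we have $|\hat f(\eta)|=\int f(u)\cos(\eta\cdot u+\phi)\,du$. By Cauchy–Schwarz,

$$|\hat f(\eta)|^2\le\|f\|_1\Big(\|f\|_1-\int|f(u)|\sin^2(\eta\cdot u+\phi)\,du\Big).\tag{11}$$

Put $\tau=\min(1,|\eta|)/(14n)$. On a horizontal line, the set where $|\sin(\eta\cdot u+\phi)|\le\tau$ has period $\pi/|\eta_1|$ and measure at most $\pi\tau/|\eta_1|$ per period. Its measure in $[-1,1]$ is therefore at most

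$$\tau\Big(2+\frac{\pi}{|\eta_1|}\Big)\le\frac1{2n}.$$

This set carries at most half of $\|g\|_1$. So the integral in (11) is at least $\tau^2\|f\|_1/2$, and $2(14n)^2=3528K\le 3600K$. ∎

*Proof of Theorem 2(a).* We may assume $x\neq0$. Put $X_l=\tilde x^{(l)}[x]-\tilde x^{(l)}[0]$, with $X_0=x$. By Lemma 1 and (3), $\|X_l(\alpha)\|\le\|x\|$ at all stored and padded scales.

The padding commutes with translations, so $\tilde x^{(l)}[0]$ is constant in $u$. Hence $\delta_vX_l=\delta_v\tilde x^{(l)}[x]$. Define

$$\Omega_l=\sup_{|\alpha|\le T}\frac{\|\delta_vX_l(\alpha)\|^2}{\|x\|^2}\in[0,4].$$

Applying (3) to a feature map and its translate shows that $\Omega_l$ also bounds this ratio at padded scales.

Let $s(\eta)=|e^{i\eta\cdot v}-1|^2$ and $\varepsilon=h^2/(3600K|v|^2)$. Since $s\le\min(4,|\eta|^2|v|^2)$ and $|v|\ge2h$, every stored $\alpha$ satisfies

$$\varepsilon s(\eta)\le\frac{\min(1,|2^\alpha\eta|^2)}{3600K}.$$

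Apply $\delta_v$ to the pre-activation of layer $l$ at such an $\alpha$. The Fourier transform of the result is

$$(e^{i\eta\cdot v}-1)\sum_{\lambda'}\int\hat W^{(l)}_{\lambda',\lambda}(-2^\alpha\eta,\alpha')\,\hat X_{l-1}(\eta,\alpha+\alpha',\lambda')\,d\alpha'.$$

By Lemma 4, Cauchy–Schwarz, and (B2), its squared modulus is at most

$$s(1-\varepsilon s)\sum_{\lambda'}\int B^{(l)}_{\lambda',\lambda}(\alpha')\,|\hat X_{l-1}(\eta,\alpha+\alpha',\lambda')|^2\,d\alpha'.$$

Define the spectral measures

$$\mu_a(d\eta)=\frac{1}{(2\pi)^2M_{l-1}\|x\|^2}\sum_{\lambda'}|\hat X_{l-1}(\eta,a,\lambda')|^2\,d\eta.$$

Each has mass at most $1$ and satisfies $\int s\,d\mu_a\le\Omega_{l-1}$. By (B1), (B2), and Plancherel's theorem,

$$\frac{\|\delta_vX_l(\alpha)\|^2}{\|x\|^2}\le\int w_l(\alpha')\int(s-\varepsilon s^2)\,d\mu_{\alpha+\alpha'}\,d\alpha'.$$

For $l=1$, the same holds with the scale integrals omitted.

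Now $\int s^2d\mu_a\ge(\int s\,d\mu_a)^2$. Also, $z\mapsto z-\varepsilon z^2$ is nonnegative and increasing on $[0,4]$. Therefore

$$\Omega_l\le\Omega_{l-1}-\varepsilon\Omega_{l-1}^2.$$

If $\Omega_L>0$, this gives $1/\Omega_l\ge1/\Omega_{l-1}+\varepsilon$ for each $l\le L$. Hence $\Omega_L\le1/(\varepsilon L)=|v|^2/R^2$. ∎

*Proof of Theorem 2(b) and (c).* Non-expansiveness gives $\kappa,\tilde\kappa\le\|\delta_ex\|\le1$. For $r\in[2h,1]$, put $x_r=x(\cdot/r)$. Then $\|x_r\|\le r$ and $\|x_r\|_{H^1}\le1$. Part (a) gives

$$\|\delta_{re}\tilde x^{(L)}[x_r](\alpha)\|\le r^2/R\qquad\text{for every stored }\alpha.\tag{12}$$

For (b), take $r=\min(1,\kappa R/2)$. If $r<2h$, the claimed lower bound is negative and there is nothing to prove. Otherwise, the pointwise output for $x_r$ is $F_L(\cdot/r)$, and Lemma 2 gives

$$\|\delta_{re}x^{(L)}[x_r](\alpha)\|\ge\kappa r-2C_\theta2^\alpha.$$

Since $\|\delta_vy\|\le2\|y\|$, comparison with (12) yields

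$$2\mathcal E(\alpha)\ge\kappa r-r^2/R-2C_\theta2^\alpha\ge\kappa r/2-2C_\theta2^\alpha.$$

For (c), take $r=\tilde\kappa R/2$. Part (a) with $v=e$ shows that $r\le1/2$. The claim is again trivial if $r<2h$.

Otherwise, let $\beta=\log_2(1/r)\in[0,T]$ and $y=\tilde x^{(L)}[x](0)$. Since $D_\beta x_r=x$, a change of variables in the definition of $\mathcal Q$ gives

$$\mathcal Q\ge\big\|y(\cdot/r)-\tilde x^{(L)}[x_r](-\beta)\big\|\ge\frac12\Big(\tilde\kappa r-\frac{r^2}R\Big)=\frac{\tilde\kappa^2R}8.\qquad∎$$

### A.4 Proof of Theorem 3

Replicate padding and (5) are stable and are exact on the zero input. Both therefore have $\mathcal E\le2$. Together with Proposition 1, this proves all three upper bounds.

We prove the lower bounds with $\mathcal E(-T)$ in place of $\mathcal E$. The statement about $\mathcal Q$ then follows from (4). Denote the resulting left sides of (7), (8), and (9) by $E_1\ge E_2\ge E_3$. Below, $c$ and $C$ are positive absolute constants.

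Theorem 1(a) with ReLU gives $E_3\ge ch$, because its inputs have bounded $H^1$ norm.

Next, take the single-channel ReLU network with zero biases, $W^{(1)}=p+q$, and $W^{(l)}=(p+q)\varphi$ for $l>1$. It satisfies (B2) and (B3) with $\theta=4/5$. Fix a smooth $\zeta\ge0$ with $\|\zeta\|_{H^1}=1$ and support of diameter less than $1$.

For the input $\zeta$, we have $F_L=\zeta$ and $\kappa=\sqrt2\|\zeta\|$. Theorem 2(b) gives

$$E_2\ge c\min(1,\sqrt Lh)-Ch.$$

A convex combination with $E_2\ge E_3\ge ch$ cancels the last term and proves (8).

On the same network, replicate padding gives $Y_L=\mathbb E\,\zeta(\cdot+h\sum_{j=1}^LU_j)$. Here the $U_j$ are independent with density $p+q$ and mean $e_1/4$, where $e_1=(1,0)$. Hence

$$\|Y_L-\zeta(\cdot+Lhe_1/4)\|\le\sqrt{2L}\,h.$$

For all $s>0$, we have $\|\delta_{se_1}\zeta\|\ge c\min(1,s)$. Indeed, the left side is positive and continuous, is asymptotic to $s\|\partial_1\zeta\|$ at zero, and is constant for $s\ge1$. With Lemma 2, this gives

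$$E_1\ge c\min(1,Lh)-C\sqrt Lh.$$

If $\sqrt Lh\le1$, a convex combination with $E_1\ge E_2\ge c\sqrt Lh$ proves (7). If $\sqrt Lh>1$, then $E_1\ge E_2\ge c$ already does. ∎

### A.5 Proof of Theorem 4

*Proof of (a).* We claim that the slices of both the exact and the padded network satisfy

$$\|y^{(l)}(\alpha)-F_l\|\le\sqrt2\,(2^l-1)\max(2^\alpha,h)\,\|\nabla x\|.$$

At computed scales, this follows inductively from (10), Lemma 1, and $2^{\alpha'}\le2$. Replication at either end preserves the bound. Take $\alpha=-T$ and add the two estimates. ∎

*Proof of (b).* Define probability densities on $[-1,1]$ by

$$\varphi_\pm(\alpha')\propto\cos\frac{\pi\alpha'}2\Big(1\pm\sin\frac{\pi\alpha'}2\Big)^{K_\alpha-1}.$$

With $\vartheta=\pi(\alpha'+1)/2$, they are multiples of $\sin\vartheta\,(1\mp\cos\vartheta)^{K_\alpha-1}$. They therefore lie in the span of the first $K_\alpha$ scale modes. Define $\varrho$ and $\gamma$ by

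$$\varrho=2^{-\gamma}=\int2^{-\alpha'}\varphi_+=\int2^{\alpha'}\varphi_-.$$

For $K_\alpha=2$, direct integration gives

$$\varrho=\frac{\pi^2}4\Big(\frac{5/4}{\ln^22+\pi^2/4}-\frac{3/4}{\ln^22+\pi^2}\Big)<\frac78.$$

Increasing $K_\alpha$ reweights $\varphi_+$ by an increasing function, which decreases $\varrho$. As $K_\alpha\to\infty$, the density concentrates at $1$. Thus $0.19<\gamma<1$ and $\gamma\to1$.

Write $L=1+n+m$, with $n$ to be chosen below. The network has zero biases and first filter $p$. This is followed by $n$ layers with filter $p\varphi_+$ and then $m$ layers with filter $p\varphi_-$.

**Step 1: the exact network.** For $x\ge0$, we have

$$x^{(L)}(-T)=\mathbb E\,x\Big(\cdot+h\sum_{j=0}^{L-1}2^{S_j}U_j\Big),$$

where $U_j\sim p$. The walk $S_j$ starts at zero, has its first $m$ independent increments drawn from $\varphi_-$, and has its remaining increments at most $1$. Summing $\mathbb E2^{S_j}$ gives

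$$\|x^{(L)}(-T)-x\|\le\sqrt2\,h\,(8+\varrho^m2^{n+1})\|\nabla x\|.\tag{13}$$

**Step 2: the padded network.** Fix a stable padding, and let $\omega_l(\alpha)=\|\delta_v\tilde x^{(l)}(\alpha)\|$. Put $C_1=\max(1,\|\nabla p\|_1)$. We use three facts:

1. At stored scales, $\omega_l(\alpha)\le C_1|v|2^{-\alpha}\|x\|$. To see this, move $\delta_v$ onto the spatial filter and use $\|X_{l-1}(\alpha)\|\le\|x\|$ from Section A.3.
2. At stored scales and for $l>1$, $\omega_l(\alpha)\le\int\varphi_\pm(\alpha')\,\omega_{l-1}(\alpha+\alpha')\,d\alpha'$, with the sign of that layer.
3. At padded scales, $\omega_l$ is at most its supremum over the stored scales, by (3).

We claim that, for $1\le l\le n+1$ and all stored or padded $\alpha$ in $[-T-1,T]$,

$$\omega_l(\alpha)\le C_1|v|\,\|x\|\,(\varrho^{l-1}2^{-\alpha}+2h).$$

Fact 1 proves this on the stored scales when $l=1$, and on $[T-1,T]$ for every $l$. Fact 2 gives the induction step on $[-T,T-1]$. Fact 3 extends the bound below $-T$, because its right side decreases in $\alpha$.

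By facts 2 and 3, the stored supremum does not increase in the remaining layers. Hence

$$\omega_L(-T)\le C_1|v|\,\|x\|\,(\varrho^n/h+2h).\tag{14}$$

**Step 3: comparison.** For a constant $n_0>0$, set

$$n=\big\lfloor\min\big(\gamma(L-1)-n_0,\ T/\gamma\big)\big\rfloor,\qquad r=\frac{h\varrho^{-n}}{8C_1}\le\frac1{8C_1}.$$

Take $x=\zeta(\cdot/r)$ and $v=re_1$, with $\zeta$ as in Section A.4, and put $a=\|\zeta\|$. Then $\|x\|_{H^1}\le1$, $\|x\|=ar$, and $\|\delta_vx\|=\sqrt2\,ar$. By (14), $\omega_L(-T)\le ar/4$.

Our choice of $n$ also gives $\varrho^m2^n\le\varrho^{-n}2^{-n_0}$. Combining these estimates with (13),

$$2\mathcal E(-T)\ge ar-3h(8+\varrho^m2^{n+1})\ge h\varrho^{-n}\Big(\frac a{8C_1}-24\Big(\frac78\Big)^n-6\cdot2^{-n_0}\Big).$$

Choose $n_0$ and then $N_0$ large enough that $n\ge1$ and the bracket is at least $a/(16C_1)$ whenever $L,T\ge N_0$. These choices are independent of $K_\alpha$, since $0.19<\gamma<1$. Finally,

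$$h\varrho^{-n}=2^{\gamma n-T}\ge2^{-n_0-2}\min\big(1,2^{\gamma^2L-T}\big).\qquad∎$$
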